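\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ch}{\operatorname{children}}
\newcommand{\sign}{\operatorname{sign}}

\title{Proximal Operators for Hierarchical Sparse Coding\\ with Arbitrary $\ell_q$-Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical sparse coding penalizes a sum of $\ell_q$-norms over nested groups of $p$ variables. Jenatton, Mairal, Obozinski and Bach proved that one pass over the groups gives the proximal operator of this penalty when $q\in\{2,\infty\}$, and that their procedure fails for every other $q>1$. We treat all the remaining exponents. For $1<q<\infty$, one pass gives the exact zero pattern of the proximal operator. A deterministic algorithm then gives \emph{every coordinate} with relative error $2^{-b}$ in $O(qp\log(2d)+p\log b)$ real operations, where $d$ is the depth of the tree. The bound is independent of the input vector and of the weights, and the factor $\log(2d)$ disappears on complete trees. Interior-point bounds for this problem grow linearly in $b$ and control only an absolute error. We also show that, already for $q=3/2$ and two variables, there is no formula by radicals and the growth in $\log b$ is unavoidable.
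\end{abstract}

\section{Introduction}

In many sparse models the variables are arranged in a tree, and a variable should be selected only together with its ancestors. \citet{Zhao} enforce this rule with a convex penalty $\Omega$, a weighted sum of $\ell_q$-norms over subtrees. Every exponent $q>1$ has this effect, and $q$ controls how strongly the magnitudes within a group are tied together. Proximal gradient methods \citep{Beck} handle such a penalty by solving, at each iteration, a problem of the form
\begin{equation}\label{eq:prox}
v^\star=\operatorname*{arg\,min}_{v\in\R^p}\ \tfrac12\|u-v\|_2^2+\Omega(v).
\end{equation}

\citet{JMOB} showed that for $q=2$ and $q=\infty$ the solution is obtained by composing the proximal operators of the groups, from the leaves to the root. They also showed that this composition is wrong in general when $q\notin\{1,2,\infty\}$. For those exponents the optimality conditions couple all the levels of the tree, and the Hessian can be arbitrarily ill-conditioned. We prove that the problem can nevertheless be solved at nearly the same cost. Our contributions are as follows.
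\begin{itemize}
\item For every $q\in(1,\infty)$, one pass of cost $O(p)$ gives the signs and the zeros of $v^\star$. The same pass solves exactly the analogue of~\eqref{eq:prox} in $\ell_q$ geometry, which is~\eqref{eq:prox} itself when $q=2$.
\item Our main result computes all the coordinates of $v^\star$ with relative error $2^{-b}$ in
\[
O\Big(q\Big(p+\sum_{g}\log|g|\Big)+p\log b\Big)
\]
operations, where the sum is over the groups. No condition number appears. For fixed $q$ and $b$, this is $O(p)$ on complete trees and on trees of bounded depth, and $O(p\log p)$ on all trees.
\item We show that the dependence on $b$ is optimal, and that an exact algorithm covering all exponents does not exist in the model of computation used for $q=2$.
\end{itemize}

\subsection{Notation}
Throughout, $1<q<\infty$ and $q'=q/(q-1)$. Products, quotients, powers and inequalities of vectors are taken coordinatewise, and $1$ also denotes the all-ones vector. The vector $v_{|g}$ agrees with $v$ on the set $g$ and is zero elsewhere. All constants in $O(\cdot)$ are absolute.

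Section~\ref{sec:problem} states the problem and reviews earlier work. Section~\ref{sec:opt} contains the main theorem and the algorithm, and Section~\ref{sec:disc} discusses their limits. Technical lemmas are proved in Appendix~\ref{app:proofs}, and the lower bound in Appendix~\ref{app:lower}.

\section{Problem Statement and Related Work}\label{sec:problem}

\subsection{Tree-Structured Norms}
Let $\G$ be a nonempty family of distinct nonempty subsets of $\{1,\dots,p\}$, any two of which are nested or disjoint. Given weights $w_g\ge0$, which absorb the regularization parameter, we set
\[
\Omega(v)=\sum_{g\in\G}w_g\,n_g(v),\qquad n_g(v)=\|v_{|g}\|_q .
\]
The family is given as a rooted tree $\T$. Its leaves are the coordinates, its internal nodes are the groups, and an additional root lies above everything. The root and the leaves have weight zero. As $|\G|\le2p-1$, the number $|\T|$ of nodes is at most $3p$.

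We use the same symbol for a node and for the set of leaves below it, although different nodes may have the same set. We write $h\succ g$ if $h$ is a strict ancestor of $g$, and define
\[
\Omega_g(v)=\sum_{h\preceq g}w_h\,n_h(v),\qquad
S_g(v)=\sum_{h\succ g}w_h\,n_h(v)^{1-q}\quad(v>0).
\]
For $v>0$ we have $\nabla_j\Omega(v)=S_j(v)v_j^{q-1}$. This gradient is unchanged when $v$ is multiplied by a positive scalar.

Let $d$ be the largest number of groups containing one coordinate. Our bounds involve the quantity
\begin{equation}\label{eq:Lambda}
\Lambda=p+\sum_{g\in\G}\log_2|g|\ \le\ 2p\log_2(2d).
\end{equation}
The inequality follows from $\log_2|g|\le\log_2d+|g|/d$ and $\sum_g|g|\le pd$. If the variables are the vertices of a complete $k$-ary tree with $k\ge2$ and the groups are its subtrees, as for wavelet quad-trees, then $\Lambda=O(p)$. Indeed, at most $p/k^i$ groups have height $i$, and each has at most $2k^i$ elements.

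We count operations on exact real numbers. An operation is a comparison, one of $+,-,\times,/$, or a power with exponent $q$, $q'$, $1/q$ or $1/q'$. The powers $q-1$ and $1/(q-1)=q'-1$ are then available too. For $q=2$ this means arithmetic and square roots, which is what the $O(p)$ algorithm of \citet{JMOB} uses.

\subsection{Exact Approaches}
The one-pass result of \citet[Sections~3.3--3.5]{JMOB} solves~\eqref{eq:prox} in $O(p)$ operations for $q=2$ and in $O(pd)$ for $q=\infty$. Their Appendix~C gives the counterexample for other exponents. The case $q=2$ was also obtained by \citet{LiuYeTree}. \citet{Yu} gave general conditions under which the proximal operator of a sum is a composition, and \citet{Mairal} used network flows to solve the case $q=\infty$ for arbitrary overlapping groups. These results do not yield the solution of~\eqref{eq:prox} for general $q$.

\subsection{Iterative Approaches}
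For general $q$ and \emph{disjoint} groups, \citet{LiuYeLq} showed that a group vanishes exactly when $\|u_{|g}\|_{q'}\le w_g$. They compute the other groups by two nested bisections, whose lengths depend on the data and on the accuracy. For nested groups one can repeat the dual block coordinate ascent of \citet{JMOB}. Each of its sweeps already involves $\sum_g|g|$ variables.

The best general bound we know comes from interior-point methods. \citet[Theorem~1.3]{DLY} solve convex programs with $n$ variables, blocks of constant size and treewidth $\tau$ in expected time $\widetilde O(n\tau^2\log(R/r)\log(R/(r\varepsilon)))$. Here $R/r$ is a ratio of outer and inner radii, and $\varepsilon$ is a normalized additive error on the objective. Problem~\eqref{eq:prox} takes this form with $\tau=O(1)$ once the tree is made binary and a variable is introduced for each group norm. The resulting algorithm is randomized, has polylogarithmic factors in $p$, and has a cost bound proportional to the number of bits of absolute accuracy.

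We borrow several general ideas. Powers of $\ell_q$-norms are standard mirror maps \citep[e.g.,][]{Duchi}. Monotone Newton iterations for systems whose Jacobian is an M-matrix are classical \citep[Chapter~13]{Ortega}, as are path following \citep{Nesterov} and coarse-to-fine initialization \citep{Brandt}. To our knowledge, the estimates that make them uniform in the data for problem~\eqref{eq:prox} are new.

\section{Optimization}\label{sec:opt}

This section proves the following result.

\begin{theorem}[Proximal operator for every exponent]\label{thm:main}
There are deterministic algorithms which, given $q\in(1,\infty)$, the tree $\T$, the weights, a vector $u\in\R^p$ and an integer $b\ge2$, compute:
\begin{enumerate}
\item[(i)] the vector $\sign(v^\star)\in\{-1,0,1\}^p$, in $O(p)$ operations;
\item[(ii)] a vector $v$ with $|v_j-v^\star_j|\le2^{-b}|v^\star_j|$ for all $j$, in $O(q\Lambda+p\log b)$ operations;
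\item[(iii)] a vector $v$ with $p^{-1/2}\|v-v^\star\|_2\le2^{-b}\|u\|_\infty$, in $O(qq'pb)$ operations.
\end{enumerate}
\end{theorem}

Part (ii) is the main statement. Part (iii) adds that a fixed root-mean-square accuracy costs linear time on every tree, whatever its depth.

We first remove the zero coordinates, which makes the problem smooth. We then show how to refine an estimate that is correct within a factor $K$, using $O(q\log K+\log b)$ Newton steps. Finally, we obtain such estimates from coarser trees.

\subsection{Support Identification in One Pass}
Set $r_j=|u_j|$ at the leaves. At the internal nodes, going upwards, set
\[
\rho_g=\Big(\sum_{c\in\ch(g)}r_c^{q'}\Big)^{1/q'},\qquad
r_g=\max(\rho_g-w_g,0),\qquad \kappa_g=r_g/\rho_g,
\]
with $\kappa_g=0$ if $\rho_g=0$. H\"older's inequality gives $\sum_cr_cn_c(v)\le\rho_gn_g(v)$. By induction on the tree,
\begin{equation}\label{eq:holder}
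u^\top v_{|g}-\Omega_g(v)\le r_g\,n_g(v)\qquad\text{for every node $g$ and every $v\in\R^p$}.
\end{equation}
Let $P_g=\prod_{h\succ g}\kappa_h$ and $y_j=P_ju_j$. All these quantities are computed in $O(p)$ operations. For $q=2$, the vector $y$ is the output of Algorithm~3 of \citet{JMOB}.

\begin{proposition}[Exact support in one pass]\label{prop:onepass}
Let $\varphi_1,\dots,\varphi_p:\R\to\R$ be even, differentiable, strictly convex and superlinear. The minimizer $v$ of
\[
\textstyle\sum_j\varphi_j(v_j)-u^\top v+\Omega(v)
\]
satisfies $\sign(v)=\sign(y)$. If $\varphi_j=|\cdot|^q/q$ for all $j$, it equals $\bar v=\sign(y)|y|^{1/(q-1)}$.
\end{proposition}

\begin{proof}
The minimizer exists and is unique. By symmetry we may assume $u\ge0$. Then $v\ge0$, because replacing $v$ by $|v|$ does not increase the objective.

Suppose that $r_g=0$ at some node. By~\eqref{eq:holder}, setting $v_{|g}$ to zero does not increase the objective, so $v_{|g}=0$. Also $y_{|g}=0$. Deleting the subtrees of all such nodes leaves the other values $r_h$ and $\rho_h$ unchanged. We may therefore assume that all $r_g$ are positive, so that $y>0$.

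An upward induction gives $n_g(\bar v)^{q-1}=\|y_{|g}\|_{q'}=r_gP_g$. At an internal node this yields
\[
w_g\,n_g(\bar v)^{1-q}=\frac{\rho_g-r_g}{r_gP_g}=\frac1{\kappa_gP_g}-\frac1{P_g}.
\]
Summing over the ancestors of a leaf $j$ gives $S_j(\bar v)=1/P_j-1$, that is,
\begin{equation}\label{eq:bar}
\bar v^{\,q-1}-u+\nabla\Omega(\bar v)=0 .
\end{equation}
This proves the second claim.

It remains to show that $v>0$ for general $\varphi_j$. Among siblings, $n_c(\bar v)^{q-1}$ is proportional to $r_c$. Hence $\bar v$ gives equality in each use of H\"older's inequality, and so in~\eqref{eq:holder}. If $v$ has a zero coordinate, take a highest node $g$ with $v_{|g}=0$ and move in the direction $\bar v_{|g}$. The terms $\varphi_j$ have derivative zero in this direction. So do the norms of the strict ancestors of $g$, since they are nonzero at $v$ and $q>1$. The directional derivative of the objective is thus $-r_gn_g(\bar v)<0$, a contradiction.
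\end{proof}

Taking $\varphi_j=|\cdot|^2/2$ proves Theorem~\ref{thm:main}(i). We call an instance \emph{reduced} if $u>0$ and all $r_g>0$. The proof shows that, unless $v^\star=0$, any instance can be made reduced in $O(p)$ operations. \emph{From now on, instances are reduced.}

\subsection{A Monotone Newton Step}
For $v>0$, consider the maps
\begin{equation}\label{eq:F}
F_0(v)=v-u+\nabla\Omega(v),\qquad F(v)=F_0(v)+\mu\,v^a,
\end{equation}
where $\mu\in\R^p_+$ and $0<a\le q$. By Proposition~\ref{prop:onepass}, $F$ has a unique positive zero $v^F$. For $\mu=0$ this zero is $v^\star$.

Given $v>0$, let $\E_gz=\sum_{k\in g}(v_k/n_g(v))^qz_k$, which is an average of $z$ over $g$. The Jacobian of $F$ with respect to $\log v$ is the linear map $L_v$ defined by
\begin{equation}\label{eq:L}
(L_vz)_j=D_jz_j+(q-1)\sum_{g\succ j}w_g\Big(\frac{v_j}{n_g(v)}\Big)^{q-1}(z_j-\E_gz),
\qquad D_j=v_j+a\mu_jv_j^a .
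\end{equation}

\begin{lemma}[Maximum principle and linear systems]\label{lem:linear}
If $L_vz\le L_vz'$, then $z\le z'$. The map $L_v$ is invertible, and a system $L_vz=f$ can be solved in $O(|\T|)$ operations.
\end{lemma}

The next lemma bounds finite increments of $F$ from both sides by the Jacobian at a single point. It replaces the usual Lipschitz assumption on the Hessian.

\begin{lemma}[Two-sided linearization]\label{lem:two}
Let $v,v'>0$ and $x=(v'/v)^q$. Then
\begin{equation}\label{eq:two}
x^{-1}\,L_v(x-1)\ \le\ q\,\big(F(v')-F(v)\big)\ \le\ x\,L_v(1-x^{-1}).
\end{equation}
In particular, $F(v)\le F(v')$ implies $v\le v'$.
\end{lemma}

\begin{definition}[Subsolutions and Newton step]
A vector $v>0$ is a \emph{subsolution} of $F$ if $F(v)\le0$. Then $v\le v^F$, and the \emph{error} of $v$ is $\delta=\max_j(v^F_j/v_j)^q-1$. The \emph{Newton step} from $v$ is
\begin{equation}\label{eq:newton}
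\phi=-q\,L_v^{-1}F(v),\qquad v^+=v\,\Big(1-\frac{\phi}{1+\|\phi\|_\infty}\Big)^{-1/q}.
\end{equation}
\end{definition}

The values $n_g(v)$ are computed upwards and the values $S_g(v)$ downwards. With Lemma~\ref{lem:linear}, a Newton step therefore costs $O(|\T|)$ operations.

\begin{proposition}[Uniform quadratic convergence]\label{prop:newton}
If $v$ is a subsolution of $F$ with error $\delta$, then $v^+$ is a subsolution of $F$ with error at most $\delta^2/(1+\delta)$.
\end{proposition}

\begin{proof}
Write $L=L_v$ and $\nu=\|\phi\|_\infty$. Since $L\phi\ge0$, we have $\phi\ge0$. The vector $x=(v^+/v)^q$ satisfies $1-x^{-1}=\phi/(1+\nu)$, so $x\le1+\nu$. The upper bound in~\eqref{eq:two} gives
\[
F(v^+)\le\Big(1-\frac{x}{1+\nu}\Big)F(v)\le0 .
\]

Now let $X=(v^F/v)^q$, so that $1\le X\le1+\delta$. Taking $v'=v^F$ in~\eqref{eq:two} gives
\[
X^{-1}L(X-1)\le L\phi\le X\,L(1-X^{-1}).
\]
As $L\phi\ge0$, it follows that $L(X-1)\le(1+\delta)L\phi$ and $L\phi\le(1+\delta)L(1-X^{-1})$. By the maximum principle,
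\[
\frac{X-1}{1+\delta}\le\phi\le(1+\delta)(1-X^{-1})\le\delta .
\]
In particular $\nu\le\delta$. With $e=X_j-1\in[0,\delta]$, we obtain
\[
\Big(\frac{v^F_j}{v^+_j}\Big)^q-1
\le(1+e)\Big(1-\frac{e}{(1+\delta)^2}\Big)-1
=\frac{e\,(2\delta+\delta^2-e)}{(1+\delta)^2}.
\]
The last expression is nondecreasing in $e$ on $[0,\delta]$, and equals $\delta^2/(1+\delta)$ at $e=\delta$.
\end{proof}

Starting from error at most $1$, the error after $k\ge1$ steps is thus at most $2^{-2^{k-1}}$, whatever the instance.

\subsection{Convergence from a Rough Estimate}
Let $v^0$ be a subsolution of $F_0$ and let $0<a\le q$. For $t\in[0,1]$, define
\begin{equation}\label{eq:path}
F_t(v)=F_0(v)-t\,F_0(v^0)\,(v/v^0)^a .
\end{equation}
This map has the form~\eqref{eq:F}. Its zero $v(t)$ satisfies $v(1)=v^0$ and $v(0)=v^\star$.

\begin{lemma}[Path following]\label{lem:path}
Given $\tau\in(0,1)$, one obtains a value $t\in(0,\tau]$ and a subsolution of $F_t$ with error at most $1/2$ in $O(1+(q/a)\log(1/\tau))$ Newton steps.
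\end{lemma}

The path can be left at a value of $t$ that depends only on $q$ and on the ratio $v^\star/v^0$.

\begin{proposition}[Refinement]\label{prop:refine}
Suppose we are given $K\ge2$ and a subsolution $v^0$ of $F_0$ with $v^\star\le Kv^0$. Then $O(q\log K+\log b)$ Newton steps produce a subsolution of $F_0$ with error at most $2^{-b}$.
\end{proposition}

\begin{proof}
Take $a=q$ in~\eqref{eq:path}. Let $L$ be the map~\eqref{eq:L} for $F_0$ at $v^\star$, and set
\[
G=-F_0(v^0)\ge0,\qquad x^0=(v^0/v^\star)^q,\qquad x=(v(t)/v^\star)^q .
\]
Then $K^{-q}\le x^0\le1$ and $F_0(v(t))=-tGx/x^0$. The lower bound in~\eqref{eq:two} for the pair $(v^\star,v^0)$ reads $qx^0G\le L(1-x^0)$. The upper bound for the pair $(v^\star,v(t))$ then gives
\[
L(x^{-1}-1)\le qtG/x^0\le tK^{2q}\,qx^0G\le tK^{2q}\,L(1-x^0).
\]
By the maximum principle, $(v^\star/v(t))^q\le1+tK^{2q}$.

Apply Lemma~\ref{lem:path} with $\tau=K^{-2q}/3$, which takes $O(q\log K)$ steps. Its output $v$ is a subsolution of $F_0$, because $F_0\le F_t$. Moreover $(v^\star/v)^q\le\frac43\cdot\frac32=2$, so its error for $F_0$ is at most $1$. By Proposition~\ref{prop:newton}, $1+\lceil\log_2b\rceil$ further steps suffice.
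\end{proof}

\subsection{Lifting from a Coarser Tree}
We still need a subsolution within a known factor of $v^\star$, even though the coordinates of $v^\star$ may have arbitrarily different magnitudes. The idea is that a subtree with $M$ nodes and root $g$ behaves like a single coordinate with datum $r_g$, up to a factor polynomial in $M$ on its quadratic term. These factors turn out not to compound along the tree.

Let $\B$ be a set of nodes of weight zero whose leaf sets partition the coordinates. The \emph{coarse instance} is obtained by deleting the strict descendants of the nodes of $\B$ and giving each new leaf $B\in\B$ the datum $r_B$. The remaining values $r_g$ are unchanged, so this instance is reduced. A subsolution of an instance means a subsolution of its map $F_0$.

\begin{lemma}[Scalar equation]\label{lem:scalar}
Given $r>0$, $S\ge0$ and an integer $\theta\ge2$, one can find in $O(\log\theta)$ operations a number $n>0$ such that $(\theta-1)n\le r-Sn^{q-1}\le\theta n$.
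\end{lemma}

\begin{proposition}[Lifting]\label{prop:lift}
Assume that the subtree of each node of $\B$ has at most $M$ nodes, where $M\ge2$. Let $v'$ be a subsolution of the coarse instance, and assume that the solution of that instance is at most $2v'$. Then $O(|\T|\log M)$ operations produce a subsolution $v^0$ of the original instance with $v^\star\le4M^2v^0$.
\end{proposition}

\begin{proof}
Call the strict ancestors of the nodes of $\B$ \emph{upper}, and all other nodes \emph{lower}. Let $N_g$ be the number of nodes in the subtree of $g$.

\emph{Construction.} We choose numbers $\hat n_g>0$ from the root downwards, and write $\hat S_g=\sum_{h\succ g}w_h\hat n_h^{1-q}$. At an upper node we take $\hat n_g=n_g(v')/(2M)$, with the norm computed in the coarse tree. At a lower node we use Lemma~\ref{lem:scalar} to obtain
\begin{equation}\label{eq:hat}
(2N_g-1)\,\hat n_g\ \le\ r_g-\hat S_g\hat n_g^{q-1}\ \le\ 2N_g\,\hat n_g .
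\end{equation}
Finally we set $v^0_j=\hat n_j$ at the leaves. The cost is $O(|\T|\log M)$.

\emph{The vector $v^0$ is a subsolution.} We claim that $n_g(v^0)\ge\hat n_g$ at every node. Let $g$ be a lower internal node. Its children $c$ share the value $\hat S_c=\hat S_g+w_g\hat n_g^{1-q}$, which we call $S$. Put $m=(\sum_c\hat n_c^q)^{1/q}$. We use~\eqref{eq:hat} at $g$ and at its children, the identity $\rho_g=r_g+w_g$, and the triangle inequality in $\ell_{q'}$, to get
\[
(2N_g-1)\hat n_g+S\hat n_g^{q-1}\le\rho_g\le\sum_c2N_c\hat n_c+Sm^{q-1}\le(2N_g-1)m+Sm^{q-1}.
\]
Hence $m\ge\hat n_g$, and the claim follows at the lower nodes by induction.

For $B\in\B$, put $s=v'_B/(2M)$. Since $v'$ is a coarse subsolution,
\[
2Ms+\hat S_Bs^{q-1}=v'_B+S_B(v')(v'_B)^{q-1}\le r_B\le2M\hat n_B+\hat S_B\hat n_B^{q-1}.
\]
Thus $n_B(v^0)\ge\hat n_B\ge v'_B/(2M)$. Taking $\ell_q$-norms over the nodes $B\prec g$ proves the claim at each upper node $g$.

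The claim implies $S_j(v^0)\le\hat S_j$ at each leaf. The left inequality of~\eqref{eq:hat}, with $N_j=1$, now gives $F_0(v^0)\le0$.

\emph{Comparison with $v^\star$.} Write $n^\star_g=n_g(v^\star)$, $S^\star_g=S_g(v^\star)$ and $K=4M^2$. Taking the inner product of $F_0(v^\star)=0$ with $v^\star_{|g}$ and using~\eqref{eq:holder} gives
\[
\|v^\star_{|g}\|_2^2+S^\star_g(n^\star_g)^q=u^\top v^\star_{|g}-\Omega_g(v^\star)\le r_gn^\star_g .
\]
At a lower node, $(n^\star_g)^2\le\|v^\star_{|g}\|_1^2\le M\|v^\star_{|g}\|_2^2$, and therefore
\begin{equation}\label{eq:star}
n^\star_g/M+S^\star_g(n^\star_g)^{q-1}\le r_g .
\end{equation}
By the scale invariance of the gradient, \eqref{eq:star} shows that $(n^\star_B/M)_{B\in\B}$ is a coarse subsolution. It is therefore at most $2v'$. This gives $n^\star_g\le K\hat n_g$ at all upper nodes.

Suppose that the same bound holds at all strict ancestors of a lower node $g$. Then $S^\star_g\ge K^{1-q}\hat S_g$. If we had $n^\star_g>K\hat n_g$, then~\eqref{eq:star} would give $r_g>4M\hat n_g+\hat S_g\hat n_g^{q-1}$, contradicting~\eqref{eq:hat}. The bound thus holds at every node, and at the leaves it reads $v^\star\le Kv^0$.
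\end{proof}

\subsection{Efficient Implementation and Complexity}
Collapsing the whole tree at once already gives $O(p(q\log(2p)+\log b))$ operations. To obtain the bound of Theorem~\ref{thm:main}, we collapse it in stages, so that long refinements run only on small trees.

Let $\T_0$ be the reduced tree, $N=|\T_0|$, and $m_k=2^{2^k}$. Define the \emph{size} of a node of $\T_0$ as the number of nodes in its subtree. From $\T_k$, whose leaves have size at most $m_k$, we build $\T_{k+1}$ as follows.
\begin{enumerate}
\item Call a node \emph{large} if it is the root or if its size exceeds $m_k$.
\item Split the non-large children of each large node into bundles. Add them one at a time, and close a bundle as soon as its total size exceeds $m_k$. Every bundle then has total size at most $2m_k$.
\item Insert a node of weight zero above the members of each bundle. This changes neither $\Omega$ nor the existing values $r_g$.
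\item Let $\T_{k+1}$ be the coarse instance defined by the inserted nodes. Large nodes keep their sizes. A new leaf receives the total size of its bundle, which is at most $2m_k\le m_{k+1}$.
\end{enumerate}
We stop with $\T_{k_*+1}$, where $k_*$ is the first index such that $m_{k_*}\ge N$. This tree consists of the root and one leaf, so its solution is the datum of that leaf.

\medskip
\noindent\textbf{Algorithm 1} (proximal operator for $1<q<\infty$).
\begin{enumerate}
\item Reduce the instance and build $\T_0,\dots,\T_{k_*+1}$. Start from the solution on $\T_{k_*+1}$.
\item For $k=k_*,\dots,0$, lift the current vector to $\T_k$ by Proposition~\ref{prop:lift}, and refine it to error at most $1/4$ by Proposition~\ref{prop:refine}.
\item Perform $\lceil\log_2b\rceil$ more Newton steps on $\T_0$. Restore the signs and the zeros.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
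In every $\T_k$, the size of an internal node is one plus the sum of the sizes of its children. Hence the size of a node bounds the number of nodes in its subtree, and the sizes of the leaves sum to less than $N$. A subsolution with error at most $1/4$ is within a factor $2$ of the solution. Proposition~\ref{prop:lift} therefore applies at stage $k$ with $M=2m_k+1$. The final vector has error at most $2^{-b}$, so it satisfies $v\le v^\star\le(1+2^{-b})v$.

Since $\log M=O(2^k)$, stage $k$ costs $O(q2^k|\T_k|)$, including the construction of $\T_{k+1}$. Let $\ell_k$ be the number of non-root nodes of $\T_0$ whose size exceeds $m_k$. Each large node has at most one bundle of size at most $m_k$, and there are at most $N/m_k$ other bundles. For $k<k_*$ we have $m_k<N$, so
\[
|\T_{k+1}|\le2(\ell_k+1)+N/m_k\le2\ell_k+3N/m_k .
\]
The series $\sum_k2^k/m_k$ converges. A group of original cardinality $|g|$ has size at most $3|g|$, so it is counted in $\ell_k$ only if $2^k<\log_2(3|g|)$. Thus $\sum_k2^k\ell_k\le2\sum_{g\in\G}\log_2(3|g|)$, and
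\[
\sum_{k=0}^{k_*}2^k|\T_k|=O(\Lambda).
\]
The last step of the algorithm costs $O(p\log b)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Reduce the instance, and scale $u$ and the weights by a common factor so that $\|u\|_\infty=1/2$. Let $\varepsilon=2^{-b-2}$, and let $\bar v\le1$ be the vector of Proposition~\ref{prop:onepass}. The instance with data $\tilde u=u+\varepsilon\bar v\le1$ is also reduced, because the values $r_g$ are nondecreasing in the data. Denote its map by $\tilde F_0$.

By~\eqref{eq:bar}, the vector $v^0=\varepsilon\bar v$ satisfies $\tilde F_0(v^0)=-\bar v^{\,q-1}\le0$. With $a=q-1$, the path~\eqref{eq:path} becomes
\[
\tilde F_t(v)=\tilde F_0(v)+t\varepsilon^{1-q}v^{q-1}.
\]
Its zero satisfies $v(t)\le\tilde u\le1$. Lemma~\ref{lem:path} reaches a value $t\le\varepsilon^q$ in $O(qq'b)$ steps. After $O(\log b)$ more steps for $\tilde F_t$, we have $\|v-v(t)\|_\infty\le\varepsilon$.

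The vector $v(t)$ solves~\eqref{eq:prox} for the data $u+\varepsilon\bar v-t\varepsilon^{1-q}v(t)^{q-1}$, which differ from $u$ by at most $\varepsilon$ in each coordinate. Proximal operators are nonexpansive in $\ell_2$, so $\|v-v^\star\|_2\le2\varepsilon\sqrt p=2^{-b}\sqrt p\,\|u\|_\infty$.
\end{proof}

\section{Discussion}\label{sec:disc}
The failure of the composition formula outside $q\in\{1,2,\infty\}$ has little effect on the complexity of the proximal problem. The selected variables are still found exactly in one pass. An outer proximal gradient method that needs relative accuracy $k^{-O(1)}$ at iteration $k$ obtains it in $O(q\Lambda+p\log\log k)$ operations. Appendix~\ref{app:lower} shows that the dependence on the accuracy cannot be improved for fixed $p$.

Some questions remain. The bound of Theorem~\ref{thm:main}(ii) is uniform as $q\to1$ but grows linearly with $q$, so it says nothing new about $q=\infty$. We do not know whether $\Lambda$ can be replaced by $p$ on deep unbalanced trees. Our counts concern exact real arithmetic, and we have neither analyzed rounding errors nor run experiments.

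\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:linear}}
Suppose that $L_vz\ge0$, and let $z_j$ be a smallest coordinate of $z$. Then $z_j\le\E_gz$ for all $g$, so $0\le(L_vz)_j\le D_jz_j$ and $z\ge0$. By linearity this proves the first claim. It also shows that $L_v$ is injective, hence invertible.

To solve $L_vz=f$, write $n_g=n_g(v)$, $S_g=S_g(v)$ and $\sigma_g=w_gn_g^{1-q}$. Introduce the unknowns $z_g=\E_gz$ and $\zeta_g=\sum_{h\succ g}\sigma_hz_h$. Row $j$ of the system reads
\[
\big(D_j+(q-1)v_j^{q-1}S_j\big)z_j=f_j+(q-1)v_j^{q-1}\zeta_j .
\]
It has the form $z_j=\alpha_j+\beta_j\zeta_j$, with $\beta_j>0$ and $\beta_jS_j<1$.

Suppose that a relation of this form is known for each child $c$ of a node $g$. We have
\[
S_c=S_g+\sigma_g,\qquad \zeta_c=\zeta_g+\sigma_gz_g,\qquad z_g=\sum_c(n_c/n_g)^qz_c .
\]
Let $\bar\alpha$ and $\bar\beta$ be the averages of the $\alpha_c$ and the $\beta_c$ with the weights $(n_c/n_g)^q$. Then $\bar\beta(S_g+\sigma_g)<1$, and
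\[
z_g=\alpha_g+\beta_g\zeta_g,\qquad\text{where}\quad(\alpha_g,\beta_g)=\frac{(\bar\alpha,\bar\beta)}{1-\sigma_g\bar\beta}.
\]
Again $\beta_g>0$ and $\beta_gS_g<1$. One upward sweep computes all these coefficients. One downward sweep, starting from $\zeta=0$ at the root, then computes all the unknowns. \qed

\subsection{Proof of Lemma~\ref{lem:two}}
Put $A_{gj}=w_g(v_j/n_g(v))^{q-1}$. Since $n_g(v')^q=n_g(v)^q\,\E_gx$, we have
\[
F(v')_j-F(v)_j=v_j\big(x_j^{1/q}-1\big)+\mu_jv_j^a\big(x_j^{a/q}-1\big)
+\sum_{g\succ j}A_{gj}\Big[\Big(\frac{x_j}{\E_gx}\Big)^{1/q'}-1\Big].
\]
For $0<\gamma\le1$ and $\xi>0$,
\[
\gamma(1-\xi^{-1})\le\gamma\log\xi\le\xi^\gamma-1\le\gamma(\xi-1).
\]
We apply this with $\gamma=1/q$, $a/q$ and $1/q'$, and multiply by $q$. The resulting lower bound is
\[
D_j(1-x_j^{-1})+(q-1)\sum_{g\succ j}A_{gj}\Big(1-\frac{\E_gx}{x_j}\Big)=x_j^{-1}\big(L_v(x-1)\big)_j .
\]
For the upper bound we also use Jensen's inequality $1/\E_gx\le\E_g(x^{-1})$, and obtain
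\[
D_j(x_j-1)+(q-1)\sum_{g\succ j}A_{gj}\big(x_j\E_g(x^{-1})-1\big)=x_j\big(L_v(1-x^{-1})\big)_j .
\]
Finally, if $F(v)\le F(v')$, then $L_v(1-x^{-1})\ge0$, and Lemma~\ref{lem:linear} gives $x\ge1$. \qed

\subsection{Proof of Lemma~\ref{lem:path}}
At $t=1$, the vector $v^0$ has error zero. Suppose that $v$ is a subsolution of $F_t$ with error at most $1/2$. Set $\lambda=(4/3)^{1/q}$ and $t'=\lambda^{-a}t$. Since $F_{t'}\le F_t$, the vector $v$ is a subsolution of $F_{t'}$. The scale invariance of $\nabla\Omega$ gives
\[
F_{t'}(\lambda v(t))=(\lambda-1)\,v(t)\ge0 ,
\]
so $v(t')\le\lambda v(t)$ by Lemma~\ref{lem:two}. The error of $v$ for $F_{t'}$ is therefore at most $\frac43\cdot\frac32-1=1$. By Proposition~\ref{prop:newton}, one Newton step brings it back to at most $1/2$. Each step thus multiplies $t$ by $(3/4)^{a/q}$, which gives the stated count. \qed

\subsection{Proof of Lemma~\ref{lem:scalar}}
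If $S=0$, take $n=r/\theta$. Otherwise, let $\beta=1/(q-1)$ and let $n^\circ$ be the positive root of $\theta n+Sn^{q-1}=r$. We first find, in $O(1)$ operations, a number $\tilde n$ with $\tilde n/2\le n^\circ\le\tilde n$.

If $q\ge2$, we take $\tilde n=\min\{r/\theta,(r/S)^\beta\}$. This works because $\beta\le1$ and one of the two terms of the equation is at least $r/2$.

If $q<2$, we substitute $n=\frac r\theta\frac o{1+o}$ with $o>0$. The equation becomes
\[
o(1+o)^{\beta-1}=Z,\qquad Z=(\theta/r)(r/S)^\beta .
\]
Since $\beta>1$, the function $H(o)=\int_0^o(1+\xi)^{\beta-1}d\xi$ satisfies $H(o)\le o(1+o)^{\beta-1}\le H(2o)$. The root therefore lies in $[\tilde o/2,\tilde o]$, where $\tilde o=H^{-1}(Z)=(1+\beta Z)^{q-1}-1$. We take $\tilde n=\frac r\theta\frac{\tilde o}{1+\tilde o}$.

Next, $\lceil\log_2\theta\rceil$ bisections give $n_-\le n^\circ\le n_+$ with $\theta n_-\ge(\theta-1)n_+$. We return
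\[
n=\min\big\{n_+,\ ((r-\theta n_-)/S)^\beta\big\}.
\]
Both candidates are at least $n^\circ$, so $r-Sn^{q-1}\le\theta n^\circ\le\theta n$. The second candidate ensures that $r-Sn^{q-1}\ge\theta n_-$, and the first that $\theta n_-\ge(\theta-1)n$. \qed

\section{A Lower Bound for $q=3/2$}\label{app:lower}
We consider algorithms in the model of Section~\ref{sec:problem} that use a fixed finite set of rational constants, as ours do. The Galois argument below follows the approach of \citet{Bajaj} to geometric optimization. Lower bounds of the same order for approximating roots of polynomials by arithmetic operations are due to \citet{Renegar}.

\begin{proposition}[No exact algorithm, and optimality in $b$]
Let $q=3/2$, $p=2$, $u=(1,2)$ and $\Omega=\|\cdot\|_q$. Then $v^\star_2/v^\star_1$ is not expressible by radicals over $\mathbb Q$, so no algorithm computes $v^\star$ exactly. Moreover, there is $c>0$ such that every algorithm with the accuracy of Theorem~\ref{thm:main}(ii) uses at least $c\log b$ operations on this instance for all large $b$.
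\end{proposition}

\begin{proof}
Since $\|u\|_3>1$, we have $v^\star>0$. Put $z=\nabla\Omega(v^\star)=u-v^\star$ and $x=z_2/z_1$. Then $x^2=v^\star_2/v^\star_1$ and $z_1^3(1+x^3)=1$. The identity $2-xz_1=x^2(1-z_1)$ gives $z_1(x^2-x)=x^2-2$. Hence $x$ is a root of the monic polynomial of degree $9$
\[
P=(1+X^3)U^3-V^3,\qquad U=X^2-2,\quad V=X^2-X .
\]

\emph{The polynomial $P$ is irreducible.} Let $Q=(1+X)U-V=X^3-X-2$, which is irreducible modulo $3$. Expanding $Q^3$ gives
\[
P=Q^3+3R,\qquad R=(1+X)\,U\,(VQ-XU^2).
\]
Modulo $3$, the cubic $Q$ does not divide $X(1+X)U^3$, so it does not divide $R$. A nontrivial monic factorization of $P$ over $\mathbb Z$ would have the form $(Q+3R_1)(Q^2+3R_2)$. It would give $R\equiv QR_2+Q^2R_1\pmod 3$, which is impossible.

\emph{Its Galois group is not solvable.} Modulo $2$,
\[
P\equiv X^3(X+1)(X^5+X^4+X^3+X^2+1).
\]
The quintic has no root in $\mathbb F_2$ and is not divisible by $X^2+X+1$, so it is irreducible. A prime above $2$ in the splitting field thus has residue degree divisible by $5$, and $5$ divides the order of the Galois group. This group is transitive of degree $9$. An imprimitive transitive group of degree $9$ embeds in $S_3\wr S_3$, of order $1296$. A solvable primitive one embeds in $\mathrm{AGL}_2(\mathbb F_3)$, of order $432$ \citep[see][]{Dixon}. Neither order is divisible by $5$. Hence neither $x$ nor $x^2$ is expressible by radicals. On the other hand, all the numbers computed by an algorithm are, since the allowed exponents are $3/2$, $3$, $2/3$ and $1/3$.

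\emph{Number of operations.} We use the following properties of the absolute logarithmic height $\mathrm h$ of algebraic numbers \citep[Section~1.5]{Bombieri}. A sum, difference, product or quotient of $\alpha$ and $\beta$ has height at most $\mathrm h(\alpha)+\mathrm h(\beta)+\log2$. For rational $s$, $\mathrm h(\alpha^s)=|s|\,\mathrm h(\alpha)$. A nonzero $\alpha$ satisfies Liouville's inequality $\log|\alpha|\ge-[\mathbb Q(\alpha):\mathbb Q]\,\mathrm h(\alpha)$.

For large $b$, the inputs and the constants have height $O(\log b)$. After $\ell$ operations, all computed numbers therefore lie in a field of degree at most $3^\ell$ and have height $O(3^\ell\log b)$. For the output $v$, the number $v_2/v_1-x^2$ is nonzero, has degree at most $9\cdot3^\ell$, and has height $O(3^\ell\log b)$. Its absolute value is $O(2^{-b})$. Liouville's inequality gives $b=O(9^\ell\log b)$, and the claim follows.
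\end{proof}

\end{document}
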